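\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb, mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{How much centralisation does it take to contain repeated blockchain censorship?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Centralisation and repeated blockchain censorship}
\institute{}
\maketitle

\begin{abstract}
Jiang, Yeo and Wen suggest that large validators (whales), together with a detectability threshold, deter rational censorship, and ask what happens for other stake distributions. We study this question for repeated attacks. A contract commits to a random sequence of attacks, each of which separately stays below the detectability threshold. There are no side payments, and a validator takes part only if, foreseeing all later attacks, it expects at least its current share.

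For every stake distribution on $n$ validators with Nakamoto coefficient $\nu$, we construct a contract that, with probability $0.99$, leaves only $O(1)+n2^{1-\Omega(\nu)}$ validators, although every attacker strictly gains in expectation from every attack it joins. Avoiding collapse to a constant number of validators therefore requires $\nu=O(\log n)$. The order of the exponent is optimal: in the whale--minnow model, $w$ whales whose stake exceeds the blocking threshold by a constant keep $n2^{-O(w)}$ validators active with constant probability. Finally, for the majority threshold and convergent sequences of stake distributions without ties in the limit, we characterise when a constant fraction of validators survives with probability close to one. This happens exactly when, in the limit, some validator outweighs all those ranked below it together.
\end{abstract}

\section{Introduction}
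A coalition that controls the consensus of a blockchain can ignore the other validators and divide their rewards. Yeo and Zhang~\cite{yeo} show that one public contract suffices to assemble such a coalition. Two requirements limit the attack. The coalition needs a fraction $t$ of the stake, and it may exclude only a fraction $\eta$ of the validators, since a larger exclusion would be detected.

Jiang, Yeo and Wen~\cite{jyw} consider a few large validators (whales) and many small ones (minnows) who arrive in uniformly random order. They show that when $\eta$ is small, the attack gives whales less in expectation than honest play. They suggest that some centralisation therefore protects against censorship, and they leave open both general stake distributions and non-uniform arrival orders.

This paper determines how much centralisation such protection needs. One undetectable attack does limited harm, because a fraction $1-\eta$ of the validators remains. The larger danger is repetition. Against this stands a natural safeguard: a validator should refuse to join today's attack if it expects to be tomorrow's victim. For a deterministic sequence of attacks this safeguard is perfect. Everyone who supports the first attack must survive to the end, so the whole sequence excludes at most $\eta n$ validators.

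We show that randomness defeats this safeguard. A contract can offer the future victims a small chance of a much larger reward, and so obtain their consent at no cost. Whales matter because they limit how large that reward can be.

\subsection{Our contributions}
We call a random sequence of undetectable attacks a \emph{cascade}. Throughout, $t\in[1/2,1)$ and $\eta\in(0,1)$ are fixed, and detection is assessed separately for each attack. Validators are risk neutral, make no side payments, and compare joining an attack with keeping their current share. The contract can commit to its lottery.

\begin{itemize}
\item (Collapse.) Let $\nu$ be the Nakamoto coefficient~\cite{nakamoto}, the least number of validators that hold more than $1-t$ of the stake. For every stake distribution and every fixed $\delta>0$, some cascade leaves at most $\max\{O(1),n2^{1-\Omega(\nu)}\}$ validators with probability at least $1-\delta$ (\Cref{thm:collapse}). Even if each attacker has a veto, carrying out the cascade is the unique subgame perfect equilibrium.

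\item (Protection.) Suppose that in the whale--minnow model the $w$ whales hold at least $1-t+b$ of the stake, for a constant $b>0$. Then every cascade that validators are willing to carry out leaves $n2^{-O(w)}$ of them with probability at least $b/2$ (\Cref{thm:protect}). In this model, collapse to a constant number of validators can be forced with probability tending to one if and only if $w/\log n\to\infty$ (\Cref{cor:threshold}).

\item (Characterisation.) Call a sequence of stake distributions \emph{resilient} if a constant fraction of validators survives every such cascade with probability close to one. For $t=1/2$, a convergent sequence with no ties in the limit is resilient if and only if, in the limit, some validator outweighs all those ranked below it together (\Cref{thm:char}). In particular, exponential, power law and stretched exponential profiles in which the largest validator holds less than half of the stake in the limit are not resilient (\Cref{cor:fitted}). These are the three families fitted to Ethereum and Solana in~\cite{jyw}.
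\end{itemize}

\subsection{Related work}

\paragraph{Blockchain censorship attacks.}
The attack and its cost model come from~\cite{yeo}. The whale--minnow model and the comparison with the honest payoff come from~\cite{jyw}. Both papers analyse a single attack. Chung and Liu-Zhang~\cite{chung} use a related registration mechanism to coordinate equivocation.

\paragraph{Detectability.}
Adversaries that avoid detection were formalised in~\cite{aumann} and studied for selfish mining in~\cite{bahrani}. Gradual attrition of small validators is observed in practice~\cite{sokoto}. This motivates a model in which well-separated small exclusions pass as ordinary churn.

\paragraph{Repeated exclusion and agenda control.}
The closest dynamic model is that of Acemoglu, Egorov and Sonin~\cite{aes}. There, weighted majorities repeatedly eliminate players and the survivors share a prize in proportion to their power. The idea that fear of later purges restrains the present one is central to that work. Its transitions are deterministic and it has no detectability constraint. Polborn and Polborn~\cite{polborn} study three players whose conflicts have random outcomes. The power of an agenda setter over voters is a classical theme~\cite{mckelvey,ali}. We know of no earlier bounds on how far a random agenda can shrink a weighted electorate with the consent of its members.

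\paragraph{Techniques.}
Drawing a set with probability proportional to its total size makes ratio estimators unbiased~\cite{lahiri,midzuno}. We apply this device to whole sequences of attacks, together with systematic sampling and a distinguished survivor in the style of~\cite{lpp}. The integration in \Cref{lem:floor} resembles that in Gehring's lemma~\cite{gehring}. The condition in \Cref{thm:char} and the greedy selection in its proof come from Kakeya's work on subset sums~\cite{kakeya}.

\subsection{Organisation}
\Cref{sec:background} defines cascades. \Cref{sec:whales} proves the protection bound, \Cref{sec:collapse} constructs the collapsing cascade, and \Cref{sec:resilience} characterises resilience. \Cref{sec:discussion} discusses the assumptions and the remaining questions.

\section{Background and notation}\label{sec:background}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\one\{\cdot\}$ for an indicator, and $v(S)=\sum_{i\in S}v_i$. The \emph{share} of $i$ in $S$ is $v_i/v(S)$, and shares of subsets are defined likewise.

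\subsection{Glossary}
\begin{description}
\item[$t,\eta$:] The power threshold and the detectability threshold.
\item[$q,\lambda$:] The constants $q=\lceil 4/\min\{\eta,1-t\}\rceil\geq8$ and $\lambda=1-1/q$.
\item[$\nu$:] The Nakamoto coefficient, $\min\{k\mid v([k])>1-t\}$.
\item[$F$:] The set of validators that remain when a cascade ends.
\item[$u_i(h)$:] The expected final reward of $i$ per unit of stake, given history $h$.
\item[$w,\alpha,\varepsilon$:] The number of whales, the stake of a whale and the stake of a minnow.
\end{description}

\subsection{Model}

\paragraph{Blockchain and threat model.}
The stakes are $v_1\geq\dots\geq v_n>0$ and sum to $1$. Active validators are paid according to their shares in the active set, and excluded validators never return. Each validator maximises its expected long-run average reward, which is its expected share in the final active set.

\paragraph{Cost model.}
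Detection is prohibitively costly, so only undetectable attacks occur. A set $A\subseteq S$ is \emph{sufficient} in $S$ if
\[
v(A)\geq t\,v(S)\qquad\text{and}\qquad |A|\geq(1-\eta)|S|.
\]
An \emph{attack} replaces the active set by a sufficient proper subset. This is the attack of~\cite{jyw} with coalition size $k\geq(1-\eta)|S|$, except that the contract chooses $k$ and the law of the arrival order.

\subsubsection{Attack model}
The contract is public, and its random choices are revealed as they are made.

\begin{definition}[Cascade]
A \emph{cascade from $S$} is a finite rooted tree with positive transition probabilities, whose nodes $h$ are labelled by sets $S_h$. The root has label $S$. Along each edge, either the label is unchanged (a public coin toss) or it changes by an attack. The label of the leaf that is reached is $F$, and
\[
u_i(h)\coloneqq\E\left[\frac{\one\{i\in F\}}{v(F)}\,\middle|\,h\right].
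\]
\end{definition}
Cascades start from $[n]$ unless stated otherwise.

\begin{definition}[Consent]\label{def:consent}
Consider an attack from a set $S'$ into a node $h$. A validator $i\in S_h$ is \emph{willing} if $u_i(h)\geq1/v(S')$, and \emph{strictly willing} if the inequality is strict. A cascade from $S$ is
\begin{itemize}
\item \emph{voluntary} if at every attack the willing validators are sufficient in $S'$;
\item \emph{unanimous} if at every attack all members of $S_h$ are strictly willing;
\item \emph{fair} if $u_i(\mathrm{root})=1/v(S)$ for all $i\in S$.
\end{itemize}
\end{definition}

Our protection results hold for all voluntary cascades, while all our constructions are unanimous.

\begin{remark}
Suppose that before each attack the members of $S_h$ are asked in turn, and that one refusal cancels this attack and all later ones. In a unanimous cascade, accepting is strictly better than refusing whenever all later movers accept. By backward induction, universal acceptance is the unique subgame perfect equilibrium.
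\end{remark}

Attaching a fair unanimous cascade to a leaf of another cascade does not change any $u_i(h)$ in the original tree. It therefore preserves both unanimity and fairness. We use this whenever we run cascades in succession.

\section{Whales and minnows}\label{sec:whales}
We first show that some whale cannot be removed once the minnows are light enough. We then show that a lower bound on the final stake implies a lower bound on the final number of validators.

\begin{lemma}\label{lem:gap}
Let every member of $W$ have stake at least $\alpha$. If $S\cap W\neq\emptyset$ and $v(S\setminus W)<\alpha t/(1-t)$, then every cascade from $S$ has $v(F)\geq\alpha$.
\end{lemma}
\begin{proof}
The share of $S\setminus W$ in $S$ is less than $t$, so every attack retains a member of $W$. The hypotheses then hold for the new active set.\qed
\end{proof}

\begin{lemma}\label{lem:floor}
Suppose that a voluntary cascade from $S$ always has $v(F)\geq x\,v(S)$, where $x>0$. Put $y=(1-\eta)x$. Then for all $R\geq1$,
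\[
\Prob\bigl(|F|\leq y|S|/R\bigr)\leq R^{-y}.
\]
\end{lemma}
\begin{proof}
Consider an attack from $S'$ into a node $h$. At least $(1-\eta)|S'|$ validators have $u_i(h)\geq1/v(S')\geq1/v(S)$. Hence
\begin{equation}\label{eq:heads}
\E\bigl[|F|\bigm|h\bigr]\geq x\,v(S)\sum_iu_i(h)\geq y|S'|.
\end{equation}
Let $N=|S|$, $G(z)=\Prob(|F|\leq z)$ and $J(z)=\int_0^zG$. For $0<z<N$, we have $|F|\leq z$ exactly when the path contains an attack from more than $z$ validators to at most $z$. A path contains at most one such attack. Conditioning on it and using~\eqref{eq:heads},
\[
J(z)=zG(z)-\E\bigl[|F|\one\{|F|\leq z\}\bigr]\leq(1-y)zG(z).
\]
The function $J$ is Lipschitz and $J'=G$ almost everywhere. So $J(z)z^{-1/(1-y)}$ is nondecreasing on $(0,N]$, and $J(N)\leq(1-y)N$. Since $G$ is nondecreasing,
\[
\frac{(1-y)N}{R}\,G\left(\frac{yN}{R}\right)\leq J\left(\frac NR\right)\leq(1-y)NR^{-1/(1-y)}.
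\]
Thus $G(yN/R)\leq R^{-y/(1-y)}\leq R^{-y}$.\qed
\end{proof}

In the whale--minnow model there are $w<n$ whales of stake $\alpha$ and $n-w$ minnows of stake $\varepsilon\leq\alpha$.

\begin{theorem}\label{thm:protect}
Suppose that $\alpha w\geq1-t+b$ with $b>0$. For every voluntary cascade and every $R\geq1$,
\[
\Prob\left(|F|>\frac{(1-\eta)^2\alpha^2(n-w)}{R}\right)\geq b\left(1-R^{-(1-\eta)\alpha}\right).
\]
In particular, $\Prob(|F|\geq n2^{-Cw})\geq b/2$ for a constant $C=C(t,\eta)$.
\end{theorem}
\begin{proof}
We first show that $F$ contains a whale with probability at least $b$. On paths with no attack it does so surely. Otherwise, condition on the node entered by the first attack. The willing validators hold at least $t$, so the willing whales hold at least $b$. The expected final share of the whales is therefore at least $b$. This share is at most $1$ and vanishes if $F$ has no whale, which proves the claim.

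Let $M=\alpha(n-w)<n$, and let $h$ be the first node on the path with $|S_h|\leq M$, if there is one. Then $|S_h|>(1-\eta)M$. The minnows in $S_h$ hold at most $M\varepsilon<\alpha\leq\alpha t/(1-t)$. If $S_h$ contains a whale, \Cref{lem:gap} allows us to apply \Cref{lem:floor} below $h$ with $x=\alpha$. The event in the theorem then has conditional probability at least $1-R^{-(1-\eta)\alpha}$. If there is no such node, then $|F|>M$ and the event holds. One of these two cases occurs whenever $F$ contains a whale, and the first assertion follows.

For the second, take $R=2^{1/((1-\eta)\alpha)}$ and use $\alpha\geq(1-t)/w$ and $n-w\geq n/(w+1)$.\qed
\end{proof}

\section{Analysis of arbitrary stake distributions}\label{sec:collapse}
We now show that an exponential loss is unavoidable. After an initial attack on the largest validators, the cascade has three phases. The first concentrates almost all stake in a large group of nearly equal validators. The second removes the outsiders, and the third shrinks the group itself.

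\subsection{Two tools}
It is convenient to specify a cascade by weights rather than probabilities.

\begin{lemma}[Size bias]\label{lem:bias}
Give each leaf $f$ of a labelled tree a positive weight $\mu(f)$, and reach it with probability proportional to $\mu(f)v(S_f)$. Let $\mu_i(h)$ be the total weight of the leaves at or below $h$ whose label contains $i$. Then
\[
u_i(h)=\frac{\mu_i(h)}{\sum_jv_j\mu_j(h)}.
\]
Consequently, at an attack from $S'$ into $h$, validator $i$ is strictly willing if and only if
\begin{equation}\label{eq:consent}
\mu_i(h)\,v(S')>\sum_jv_j\mu_j(h).
\end{equation}
This holds whenever $\mu_i(h)=\max_j\mu_j(h)$. The cascade is fair if $\mu_i(\mathrm{root})$ is the same for all initially active $i$.
\end{lemma}
\begin{proof}
Summing over the leaves at or below $h$ gives $\sum_f\mu(f)v(S_f)=\sum_jv_j\mu_j(h)$. In $u_i(h)$ the factor $v(S_f)$ cancels, which gives the formula. If $\mu_i(h)$ is maximal, the right side of~\eqref{eq:consent} is at most $\mu_i(h)v(S_h)<\mu_i(h)v(S')$.\qed
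\end{proof}

\begin{definition}[Slices]
List a set $X$ by increasing index, hence by decreasing stake. Its $q$ \emph{slices} are the residue classes of positions modulo $q$. A nonempty set is \emph{diffuse} if every share in it is at most $1/q$.
\end{definition}

\begin{lemma}\label{lem:slice}
If all stakes in $X$ are at most $\rho$, then every slice has stake within $\rho$ of $v(X)/q$. If $X\subseteq S$ is diffuse, then its slices are nonempty, and removing a nonempty part of one of them from $S$ is an attack.
\end{lemma}
\begin{proof}
The stakes of the slices satisfy $s_1\geq\dots\geq s_q\geq s_1-\rho$, which gives the first claim. A diffuse set has at least $q$ members. So each slice is nonempty, has at most $2|X|/q\leq\eta|S|$ members, and has stake at most $2v(X)/q\leq(1-t)v(S)$.\qed
\end{proof}

\subsection{Concentrating the stake}
The stake may be spread over arbitrarily many scales. The next proposition selects one scale by a fair gamble, at a cost that does not depend on the number of scales.

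\begin{proposition}\label{prop:core}
For every $\delta\in(0,1/2)$ there is $\kappa=\kappa(q,\delta)>0$ with the following property. If all shares in $S$ are at most $\rho\leq\kappa$, there is a fair unanimous cascade from $S$ such that, with probability at least $1-\delta$, the set $F$ contains a \emph{core} $C$ with
\[
\max_{i\in C}v_i\leq2\min_{i\in C}v_i,\qquad v(C)\geq(1-\delta)v(F),\qquad |C|\geq\kappa/\rho.
\]
\end{proposition}
\begin{proof}
Normalise $v(S)=1$. For $j\geq1$, let $\rho_j=2^{1-j}\rho$. Class $j$ consists of the validators with stake in $(\rho_j/2,\rho_j]$, and $s_j$ is its total stake.

\emph{The process.} Define a reference law $\Q$ on sequences $S=S_0\supseteq S_1\supseteq\cdots$ as follows. In each round, choose a uniform slice of the current set and toss an independent fair coin for each class. Delete the members of the slice whose class has tossed heads. Each active validator survives a round with probability $\theta=(1+\lambda)/2$.

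Obtain $\Prob$ by multiplying each transition probability of $\Q$ by the factor $v(S_{r+1})/(\theta v(S_r))$. Under $\Prob$, each $\one\{i\in S_r\}/v(S_r)$ is a martingale. Suppose we stop at a bounded stopping time, no later than the first time at which $S_r$ is not diffuse. By \Cref{lem:slice} we obtain a cascade. It has $u_i(h)=1/v(S_h)$ for all $i\in S_h$, so it is fair and unanimous.

\emph{Estimates for one class.} Put
\[
\beta=\frac{\delta}{4q},\qquad\gamma=\frac{1+\sqrt\lambda}{2\sqrt\theta}<1,
\]
and let $r_j$ be the least integer with $\sqrt{2/\delta}\,\gamma^{r_j}\leq\beta/j^2$. Since $r_j=O(1+\log j)$, the constant
\[
K\coloneqq\sup_{j\geq1}\frac{2^{1-j}j^2}{\beta\lambda^{r_j}}
\]
is finite. Set $\kappa=1/(2qK)$.

Call class $j$ \emph{good} if $s_j\geq\beta/j^2$. For a good class, $\rho_j\leq K\rho s_j\lambda^{r_j}$. Let $X_j(r)$ be the stake of class $j$ in $S_r$, let $Y_j(r)=v(S_r)-X_j(r)$, and let $B_j(r)$ count the heads of class $j$ in the first $r$ rounds. A class occupies consecutive positions. By \Cref{lem:slice}, each head therefore multiplies $X_j$ by $\lambda$, up to an additive error of at most $\rho_j$. Thus $|X_j(r)-s_j\lambda^{B_j(r)}|\leq q\rho_j$. For good $j$ and $r\leq r_j$ it follows that
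\begin{equation}\label{eq:class}
X_j(r)\leq2\lambda^{B_j(r)},\qquad\frac{\rho_j}{X_j(r)}\leq2K\rho\leq\frac1q.
\end{equation}

\emph{A distinguished survivor.} Let $r^*$ be the largest $r_j$ of a nonempty class. For the analysis only, run $\Prob$ for $r^*$ rounds without stopping, and then choose $I\in S_{r^*}$ with probability equal to its share. By the martingale property, given the history up to any stopping time $\sigma\leq r^*$, the law of $I$ is given by the shares in $S_\sigma$. In particular, $I$ lies in class $j$ with probability $s_j$, and so its class is good with probability at least $1-2\beta$.

Let $j$ be good and evaluate $X_j,Y_j,B_j$ at $r=r_j$. Under $\Q$, given all the coins of class $j$, the mean of $Y_j$ is $\theta^r(1-s_j)$. By~\eqref{eq:class} and Jensen's inequality,
\begin{align*}
\Prob(I\text{ in class }j,\ Y_j>\delta X_j)
&=\theta^{-r}\,\E_\Q\bigl[X_j\one\{Y_j>\delta X_j\}\bigr]\\
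&\leq\theta^{-r}\delta^{-1/2}\,\E_\Q\sqrt{X_jY_j}\\
&\leq\sqrt{2/\delta}\;\theta^{-r/2}\,\E_\Q\bigl[\lambda^{B_j/2}\bigr]\\
&=\sqrt{2/\delta}\,\gamma^r\leq\beta/j^2.
\end{align*}
Let $\mathcal G$ be the event that the class $j$ of $I$ is good and $Y_j(r_j)\leq\delta X_j(r_j)$. We have shown that $\Prob(\mathcal G)\geq1-4\beta$.

\emph{Stopping.} Stop at the first time $\sigma$ at which (a) some class has share at least $1-\delta$, or (b) the active set is not diffuse, or (c) $\sigma=r^*$. On $\mathcal G$, condition (a) holds at time $r_j$, so $\sigma\leq r_j$. By~\eqref{eq:class}, on $\mathcal G$ the share of $I$ in $S_\sigma$ is at most $1/q$, and its class has at least $1/(2K\rho)$ members in $S_\sigma$.

Declare success if (a) holds for a class with at least $1/(2K\rho)\geq\kappa/\rho$ active members. These members form a core. Now condition on an unsuccessful history up to $\sigma$.
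\begin{itemize}
\item If (a) holds, then with probability at least $1/2$ the class of $I$ has too few members.
\item If (b) holds, then with probability more than $1/q$ the share of $I$ exceeds $1/q$.
\item Otherwise (a) has not held at any time up to $r^*$, so $\mathcal G$ is impossible.
\end{itemize}
In each case $\mathcal G$ fails with conditional probability at least $1/q$. The probability of an unsuccessful history is therefore at most $4\beta q=\delta$.\qed
\end{proof}

\subsection{Removing the outsiders}
The next proposition is the source of the exponential rate. It removes a group of small stake with high probability, and compensates the group in full on the complementary event.

\begin{proposition}\label{prop:buyout}
Let $G\subseteq S$ be nonempty, with $|G|\leq\eta|S|$ and share $g$. Suppose that every member of $S\setminus G$ has share at most $\rho$, and that $g+\rho\leq1/(4q)$. Then some fair unanimous cascade from $S$ ends in $S\setminus G$ with probability at least $1-3q(g+\rho)$.
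\end{proposition}
\begin{proof}
Normalise $v(S)=1$, and put $a=1-g$ and $R_0=S\setminus G$. Let $L\geq0$ be the largest integer with $\lambda^La\geq2q(g+\rho)$.

We first define a \emph{compensation branch}. For $r=1,\dots,L$, obtain $R_r$ by removing one slice of $R_{r-1}$, and let the active set be $G\cup R_r$. Give all $q^L$ leaves the same weight and apply \Cref{lem:bias}. By \Cref{lem:slice},
\[
v(R_r)\geq\lambda^ra-q\rho\geq q\rho.
\]
So every $R_r$ is diffuse and every step is an attack.

After step $r$, the members of $G$ have maximal weight and are strictly willing. A member of $R_r$ has $\lambda^{L-r}$ times that weight, so for it~\eqref{eq:consent} reads
\[
\lambda^{L-r}\bigl(g+v(R_{r-1})\bigr)>g+\lambda^{L-r}v(R_r).
\]
This holds because, by \Cref{lem:slice} again,
\[
\lambda^{L-r}\bigl(v(R_{r-1})-v(R_r)\bigr)\geq\lambda^{L-r}\left(\frac{\lambda^{r-1}a}{q}-2\rho\right)\geq\frac{\lambda^La}{q}-2\rho\geq2g.
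\]
Hence the branch is unanimous. At its root, the members of $G$ have $u_i=1/p$, where
\[
p\coloneqq g+\lambda^La\leq g+\frac{2q(g+\rho)}{\lambda}\leq3q(g+\rho),
\]
and all members of $R_0$ have the same value of $u_i$.

The required cascade runs the compensation branch with probability $p$. Otherwise it excludes $G$ in one attack and stops. It is unanimous. At its root, $u_i=1$ on $G$ and $u_i$ is constant on $R_0$. Since $\sum_iv_iu_i=1$, it is fair.\qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:collapse}
For every $\delta\in(0,1)$ there is $c=c(t,\eta,\delta)>0$ such that every stake distribution admits a unanimous cascade with
\[
\Prob\left(|F|\leq\max\{2q,\;n2^{1-c\nu}\}\right)\geq1-\delta.
\]
\end{theorem}
\begin{proof}
The claim is trivial when $c\nu\leq1$. By choosing $c$ small, we may thus assume that $\nu$ exceeds any given constant depending on $t,\eta,\delta$.

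First exclude the $k=\lfloor\eta\nu\rfloor$ largest validators. This is an attack, since $k<\nu$ and $k\leq\eta n$, and on its own it is a unanimous cascade. Every remaining share is at most $(1-t)/(tk)\leq1/k$. All the cascades attached below are fair and unanimous.

\emph{Phase 1.} Apply \Cref{prop:core} with $\delta'=\delta/(16q)$ and $\rho=1/k$. With probability at least $1-\delta'$ we obtain a core $C$ of size $m\geq\kappa k$, where we may assume $m\geq16q$. Each core member has stake at most $2v(C)/m$. The active validators outside $C$, the outsiders, hold at most $2\delta'v(C)$ in total.

\emph{Phase 2.} Apply \Cref{prop:buyout} up to $N=\lfloor\delta'm\rfloor$ times. End the cascade if a compensation branch is taken, and end the phase if no outsiders remain.

The first group $G$ consists of the outsiders with stake above $2v(C)/m$, and is skipped if it is empty. It has at most $\delta'm\leq\eta m$ members. Each later group consists of $\lfloor\eta|S|\rfloor\geq\eta|S|/2$ outsiders, where $S$ is the current set, or of all outsiders if fewer remain.

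In each application we can take $\rho=2/m$, and the shares $g$ sum to at most $2\delta'$. In particular, $g+\rho\leq1/(4q)$. The probability of ever taking a compensation branch is at most
\[
3q\left(2\delta'+\frac{2N}{m}\right)\leq12q\delta'.
\]
If none is taken, then either the active set is $C$, or its size is at most $n(1-\eta/2)^{N-1}$. We have $N-1\geq\delta'\kappa\eta\nu/2$ for large $\nu$, so the latter bound is at most $n2^{-c\nu}$ for suitable $c$.

\emph{Phase 3.} Suppose the active set is $C$. Every subset of $C$ with at least $2q$ members is diffuse. Removing one of its slices, with equal weights on the $q$ choices, is a fair unanimous cascade by \Cref{lem:bias,lem:slice}. Repeat this until fewer than $2q$ validators remain.

The total probability of failure is at most $\delta'+12q\delta'\leq\delta$.\qed
\end{proof}

Together with \Cref{thm:protect}, this locates the threshold for collapse.

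\begin{corollary}\label{cor:threshold}
Fix $b>0$, and consider whale--minnow distributions with $\alpha w\geq1-t+b$ and $n\to\infty$. The following are equivalent.
\begin{enumerate}
\item $w/\log n\to\infty$.
\item There are unanimous cascades with $\Prob(|F|\leq2q)\to1$.
\item There are voluntary cascades with $\Prob(|F|\leq\sqrt n)\to1$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\nu>(1-t)/\alpha\geq(1-t)w$. So 1 implies 2, by \Cref{thm:collapse} with $\delta\to0$ slowly. Clearly 2 implies 3.

If 1 fails, then $w\leq K\ln n$ along a subsequence for some constant $K$, and hence $\alpha\geq(1-t)/(K\ln n)$. Apply \Cref{thm:protect} with $R=n^{1/3}$. For large $n$ in the subsequence,
\[
\Prob(|F|>\sqrt n)\geq b\left(1-e^{-(1-\eta)(1-t)/(3K)}\right),
\]
so 3 fails.\qed
\end{proof}

\section{Characterisation of resilience}\label{sec:resilience}
\Cref{thm:protect} gives protection with constant probability. We now ask when the probability is close to one.

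Consider stake distributions $v^{(n)}$ on $n\to\infty$ validators such that $v_i^{(n)}\to a_i$ for each $i$. Every sequence has such a subsequence. Let $A_i=1-\sum_{j<i}a_j$ be the limiting stake of the validators of rank $i$ and beyond. The limit has a \emph{gap} at $i$ if $a_i>(1-t)A_i$, and a \emph{tie} at $i$ if $a_i=(1-t)A_i>0$. For $t=1/2$, a gap means that validator $i$ outweighs all later validators together.

\begin{definition}[Resilience]
The sequence is \emph{resilient} if for every $\delta>0$ there is $c>0$ such that, for all large $n$, every voluntary cascade has $\Prob(|F|\geq cn)\geq1-\delta$.
\end{definition}

The difficult case is a limit with no gap and $\sum_ia_i=1$. A bounded number of validators then hold almost all the stake, and the error term $\rho$ in \Cref{prop:buyout} does not tend to zero. Instead we compensate the small validators by removing the large ones from the top down. At each level the cascade needs an exit that pays the next victims enough to secure their earlier consent.

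\begin{proposition}\label{prop:ladder}
Let $t=1/2$ and let $d\geq1$ be an integer. Let $S$ be the disjoint union of $\Lambda=[m]$ and a set $D$ with $|D|\geq qm$. Put $z=2^{-d}v(\Lambda)/1000$. Suppose that $v(D)\leq z$ and that
\begin{equation}\label{eq:kakeya}
v_i\leq\sum_{i<j\leq m}v_j\qquad\text{for all }i\in\Lambda\text{ with }v_i>z.
\end{equation}
Then there is a fair unanimous cascade from $S$ which, with probability at least $1-8/d$, removes exactly one slice of $D$ and nothing else.
\end{proposition}
\begin{proof}
\emph{Levels.} Let $\Lambda_0=\Lambda$ and write $\tau_k=v(\Lambda_k)$. For $0\leq k<d$, let $X_k$ be the longest initial segment of $\Lambda_k$ with stake $x_k\leq\tau_k/2$, and let $\Lambda_{k+1}=\Lambda_k\setminus X_k$. Then $\tau_k\geq2^{-k}\tau_0\geq1000z$, so $X_k$ is nonempty by~\eqref{eq:kakeya}. If $y_k$ is the largest stake in $\Lambda_{k+1}$, then
\begin{equation}\label{eq:levels}
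y_k\leq x_k,\qquad x_k+y_k>\tau_k/2.
\end{equation}
Hence $\xi_k\coloneqq x_k/\tau_k\in(1/4,1/2]$ and $\tau_k>\frac43\tau_{k+1}$.

\emph{Helpers.} We extend $X_k$ to a narrow majority of $\Lambda_k$. Start with $X_k$ selected and scan $\Lambda_{k+1}$ in order, for as long as the selected stake is below $\tau_k/2$. Select the scanned validator if the selected stake stays at most $0.505\tau_k$, and skip it otherwise.

We claim that the selected stake plus the unscanned stake always exceeds $0.505\tau_k$. This is true initially, and selecting a validator does not change the sum. A skipped validator has stake above $0.005\tau_k>z$. By~\eqref{eq:kakeya}, the validators after it together hold at least as much as it does, so the claim also survives a skip.

The scan therefore ends with a set $H_k$ of selected helpers, possibly empty, whose stake $h_k$ satisfies
\[
\tau_k/2\leq x_k+h_k\leq0.505\tau_k.
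\]
Moreover $h_k\leq x_k$. This is immediate if $x_k\geq0.2525\tau_k$. Otherwise~\eqref{eq:levels} shows that the first scanned validator is selected and ends the scan, so $h_k=y_k$.

The claim also shows that if $i\in H_k$ and $T_i=\sum_{i\leq j\leq m}v_j$, then $T_i\leq\tau_k<200T_i$. Since $(4/3)^{19}>200$, each validator is a helper at no more than $19$ levels.

\emph{The descent.} Form the path
\[
\Lambda_0\cup D\to\Lambda_1\cup D\to\dots\to\Lambda_d\cup D,
\]
whose last node is a leaf of weight $1$. For each $k<d$, add an exit from $\Lambda_k\cup D$ to $X_k\cup H_k\cup D$. The exit node has two leaves as children. One has the same label and weight
\[
\theta_k\coloneqq\frac{x_k}{x_k+0.49\tau_k}>\frac13,
\]
and the other has label $X_k\cup D$ and weight $1-\theta_k$. Every edge retains at least half of the stake and removes at most $m\leq\eta|D|$ validators. It is thus an attack or a coin toss. We use the probabilities of \Cref{lem:bias} and verify~\eqref{eq:consent}. It is automatic for attacks into leaves.

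At the exit node of level $k$, the weights $\mu_i$ equal $1$ on $X_k\cup D$ and $\theta_k$ on $H_k$. Put $e_k=x_k+\theta_kh_k$. Then
\begin{equation}\label{eq:exit}
\theta_k\tau_k-e_k\geq\theta_k(x_k+0.495\tau_k)-x_k=0.005\,\theta_k\tau_k>v(D),
\end{equation}
which gives~\eqref{eq:consent}.

At the node $\Lambda_k\cup D$, where $1\leq k\leq d$, every active validator has $\mu_i\geq1$. It suffices to show that
\begin{equation}\label{eq:descent}
\pi_k+(d-k+1)v(D)<\tau_{k-1},\qquad\text{where }\pi_k\coloneqq\sum_{k\leq j<d}e_j+\tau_d.
\end{equation}
The second term is at most $(d-k+1)2^{k-d}\tau_k/1000\leq\tau_k/1000$. This settles $k=d$. For $k<d$, use $\tau_k=\sum_{k\leq j<d}x_j+\tau_d$ and the bound
\[
e_j<\theta_j\tau_j=\frac{x_j}{\xi_j+0.49}<\frac{x_j}{0.74}
\]
from~\eqref{eq:exit}. There are two cases.
\begin{itemize}
\item If $\xi_k\geq0.3$, then $\pi_k\leq\left(\frac{0.3}{0.79}+\frac{0.7}{0.74}\right)\tau_k<1.33\tau_k$, while $\tau_{k-1}>\frac43\tau_k$.
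\item If $\xi_k<0.3$, then $\pi_k\leq\tau_k/0.74<1.36\tau_k$. By~\eqref{eq:levels} and $y_{k-1}\leq x_k$, we have $x_{k-1}>\tau_k-2y_{k-1}>0.4\tau_k$. So $\tau_{k-1}>1.4\tau_k$.
\end{itemize}
In both cases~\eqref{eq:descent} holds.

\emph{Restoring fairness.} At the root, each member of $D$ now has weight $d+1$. Each $i\in\Lambda$ has weight
\[
\omega_i=1+\sum_{k:\,i\in H_k}\theta_k\in[1,20].
\]
We add further leaves directly below the root. This does not affect the inequalities already verified.

Split $\Lambda$ into three groups: $X_0$, the next validator, and the rest. By~\eqref{eq:levels}, each has stake at most $\tau_0/2$. For each group $\Gamma$ and each $s\in[1,20]$, consider the leaf that excludes $\{i\in\Gamma\mid\omega_i>s\}$. There are finitely many such leaves. Give each the length of the corresponding set of $s$ as its weight, omitting those of weight zero. The added weight is $57$, of which $\omega_i-1$ excludes $i$. The root weights become $58$ on $\Lambda$ and $d+58$ on $D$.

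Finally, for each of the $q$ slices of $D$, add a leaf of weight $d$ that excludes this slice. These edges are attacks, since $|D|\geq q$ and $v(D)\leq z$. All root weights now equal $qd+58$, so the cascade is fair. One of the last $q$ leaves is reached with probability at least
\[
\frac{qd}{qd+58}\cdot\frac{v(\Lambda)}{v(S)}\geq1-\frac{58}{8d}-\frac{2^{-d}}{1000}\geq1-\frac8d.
\]
\qed
\end{proof}

\begin{theorem}\label{thm:char}
Suppose that the limit $(a_i)$ has no ties.
\begin{enumerate}
\item If it has a gap, the sequence is resilient.
\item If it has no gap and $\sum_ia_i<1$, there are unanimous cascades that leave $o(n)$ validators with probability bounded away from zero.
\item If it has no gap, $\sum_ia_i=1$ and $t=1/2$, there are unanimous cascades with $|F|/n\to0$ in probability.
\end{enumerate}
In particular, for $t=1/2$ the sequence is resilient if and only if its limit has a gap.
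\end{theorem}
\begin{proof}
\emph{Part 1.} Suppose there is a gap at $i$. For large $n$, \Cref{lem:gap} applies with $W=[i]$ and $\alpha=v_i^{(n)}\geq a_i/2$. Apply \Cref{lem:floor} with $x=a_i/2$ and $R$ large.

\emph{Part 2.} The $A_i$ are bounded away from zero, so there is a least $k\geq0$ with $\sum_{i>k}a_i<(1-t)A_{k+1}$. Any fixed number of validators in $\{k+1,\dots,n\}$ eventually have share below $1-t$ in that set. Its Nakamoto coefficient therefore tends to infinity. If $k=0$, apply \Cref{thm:collapse}.

Otherwise $a_k>0$ by minimality. Put $p=a_k/2$. At the set $\{i,\dots,n\}$, for $i\leq k+1$, stop with probability $1-p$. With probability $p$, exclude $i$ if $i\leq k$, and run the cascade of \Cref{thm:collapse} with $\delta=1/2$ if $i=k+1$. As there is no gap or tie, each exclusion is an attack for large $n$. Put $V=v^{(n)}(\{i,\dots,n\})\leq1$. After $i$ is excluded, each survivor $j$ has
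\[
u_j\geq\frac{1-p}{V-v_i^{(n)}}>\frac1V,
\]
because $v_i^{(n)}>p$ for large $n$. The cascade is thus unanimous. It leaves $o(n)$ validators with probability at least $p^{k+1}/2$.

\emph{Part 3.} All $a_i$ are positive, since a last positive term would be a gap. Hence $a_i<\sum_{j>i}a_j$ for every $i$. Fix $d$ and let $z_0=2^{-d}/2000$. Choose $m>1/z_0$ such that
\[
1-\sum_{j\leq m}a_j<z_0\qquad\text{and}\qquad a_i<\sum_{i<j\leq m}a_j\quad\text{for all }i\leq1/z_0.
\]
For large $n$, these finitely many strict inequalities also hold for $v^{(n)}$. Every validator with stake above $z_0$ has index below $1/z_0$. So \Cref{prop:ladder}, in which $z\geq z_0$, applies to $\Lambda=[m]$ and every $D\subseteq[n]\setminus[m]$ with $|D|\geq qm$.

Start with $D=[n]\setminus[m]$ and apply the proposition $\lfloor\sqrt d\rfloor$ times, stopping at the first failure. Each success changes $|D|$ to within $1$ of $\lambda|D|$, so $|D|\geq qm$ throughout when $n$ is large. With probability at least $1-8/\sqrt d$,
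\[
|F|\leq m+q+\lambda^{\lfloor\sqrt d\rfloor}n.
\]
Let $d\to\infty$ slowly with $n$.\qed
\end{proof}

The theorem applies to the three families fitted in~\cite{jyw}, read as stake by rank. The functions $e^{-i/\ell}$, $i^{-s}$ and $e^{-(i/\ell)^\beta}$, with $\ell,s>0$ and $0<\beta\leq1$, are all decreasing and log-convex.

\begin{corollary}\label{cor:fitted}
Let $t=1/2$ and $v_i^{(n)}\propto f(i)$, where $f$ is a fixed positive, nonincreasing, log-convex sequence with $f(1)<\sum_{i\geq2}f(i)\leq\infty$. Then there are unanimous cascades with $|F|/n\to0$ in probability.
\end{corollary}
\begin{proof}
If $f$ is not summable, then $\nu\to\infty$ and \Cref{thm:collapse} applies. Otherwise, log-convexity makes $\sum_{j>i}f(j)/f(i)$ nondecreasing in $i$. This ratio exceeds $1$ at $i=1$, so the limit has no gap or tie. Apply part 3 of \Cref{thm:char}.\qed
\end{proof}

\section{Discussion and implications}\label{sec:discussion}
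Our results support the suggestion of~\cite{jyw} that whales can contain censorship, and they show that against cascades some centralisation is necessary. The amount needed is severe: $O(\log n)$ validators must hold a blocking stake. Protection with probability close to one requires more than concentration. For the majority threshold, and apart from ties, it requires a gap in the stake distribution. A two-point model and a smooth profile with the same Nakamoto coefficient can therefore behave differently.

\paragraph{Scope of the model.}
The collapse results use three assumptions: detection is assessed per attack, validators are risk neutral, and they expect no further attacks once the contract stops or is refused. A detector that counts exclusions cumulatively would rule out our constructions, which is a reason to build one. The protection results assume that there are no side payments. We have not optimised the constants, and we make no numerical claim about any deployed chain.

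\paragraph{Supermajority thresholds.}
\Cref{thm:protect,thm:collapse}, \Cref{cor:threshold} and the first two parts of \Cref{thm:char} hold for every $t\in[1/2,1)$. \Cref{prop:ladder} uses $t=1/2$. We leave open the characterisation of resilience for $t>1/2$ when $\sum_ia_i=1$, and for limits with ties.

\begin{thebibliography}{99}
\bibitem{aes} Acemoglu, D., Egorov, G., Sonin, K.: Coalition formation in non-democracies. Review of Economic Studies 75, 987--1009 (2008)
\bibitem{ali} Ali, S.N., Bernheim, B.D., Bloedel, A.W., Console Battilana, S.: Who controls the agenda controls the polity. arXiv:2212.01263 (2022)
\bibitem{aumann} Aumann, Y., Lindell, Y.: Security against covert adversaries: efficient protocols for realistic adversaries. Journal of Cryptology 23 (2010)
\bibitem{bahrani} Bahrani, M., Weinberg, S.M.: Undetectable selfish mining. In: ACM EC (2024)
\bibitem{chung} Chung, H., Liu-Zhang, C.-D.: Too late to slash: coordinating a risk-free equivocation attack. arXiv:2609.30509 (2026)
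\bibitem{gehring} Gehring, F.W.: The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. Acta Mathematica 130 (1973)
\bibitem{jyw} Jiang, R., Yeo, M., Wen, L.: A contribution to the critique of blockchain censorship. arXiv:2608.15640 (2026)
\bibitem{kakeya} Kakeya, S.: On the partial sums of an infinite series. Science Reports of the T\^ohoku Imperial University 3 (1914)
\bibitem{lahiri} Lahiri, D.B.: A method of sample selection providing unbiased ratio estimates. Bulletin of the International Statistical Institute 33 (1951)
\bibitem{lpp} Lyons, R., Pemantle, R., Peres, Y.: Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. Annals of Probability 23 (1995)
\bibitem{mckelvey} McKelvey, R.D.: Intransitivities in multidimensional voting models and some implications for agenda control. Journal of Economic Theory 12 (1976)
\bibitem{midzuno} Midzuno, H.: On the sampling system with probability proportionate to sum of sizes. Annals of the Institute of Statistical Mathematics 3 (1952)
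\bibitem{polborn} Polborn, M., Polborn, T.: Power consolidation. Working paper (2025)
\bibitem{sokoto} Sokoto, S., Balduf, L., Ascigil, O., Yang, W., Ye, Q., Tyson, G., Kr\'ol, M.: Does delegation deliver? Identifying challenges in proof of stake with delegation. arXiv:2611.39871 (2026)
\bibitem{nakamoto} Srinivasan, B.S., Lee, L.: Quantifying decentralization. Online essay (2017)
\bibitem{yeo} Yeo, M., Zhang, H.: Rational censorship attack: breaking blockchain with a blackboard. arXiv:2507.01453 (2025)
\end{thebibliography}
\end{document}
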